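\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newenvironment{proof}{\par\emph{Proof}.\hspace{1ex}}{\hfill$\Box$\par\smallskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Generic Circular Formations of $n$ Constant-Speed Vehicles Can Be Made Globally Rigid with $n+1$ Distance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which distance constraints force a group of $n\ge4$ planar unicycles with prescribed constant speeds and arbitrary steering to move as one rigid body. The speeds and distances are those of a generic formation in uniform rotation. Firstly, a single distance constraint is written as a differential equation on an elliptic curve, and three non-integrability properties of this equation are established. Secondly, for constraint graphs with at least $n+2$ edges, we prove that the target rotation is the only feasible motion, up to isometry and time reversal, if and only if the graph is 2-connected. No closeness to the target is assumed, and the time interval may be arbitrarily short. The least possible number of edges is exactly $n+1$, attained by any ring with one chord. Without speed constraints, rigidity needs $2n-3$ edges and global rigidity needs $2n-2$. The only graphs left undecided are the 2-connected ones with exactly $n+1$ edges and girth above $(n+3)/2$. Finally, whenever the target rotation is unique, any steering law with bounded turn rates that regulates the edge lengths is shown to achieve the entire formation.
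\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{raph} rigidity determines which inter-agent distances must be controlled to preserve a formation shape \cite{anderson}. For $n\ge4$ generic points in the plane, at least $2n-3$ distances are needed to prevent continuous deformation \cite{laman}. The shape is unique exactly when the graph is 3-connected and redundantly rigid \cite{hendrickson,connelly,jackson}, which takes at least $2n-2$ distances. These counts concern agents that can move freely or stand still. A fixed-wing aircraft at cruise speed can only choose its heading.

Peng, Sun, Guo and Geng \cite{peng} raised the question of how distances, relative positions, headings and speed constraints are related in a formation of non-holonomic vehicles. They call a motion a \emph{strict rigid-body motion} if every vehicle sees every other at a constant position in its body frame. They show that such a motion is circular, parallel or a straight translation. Parallel formations are collinear and translations require equal speeds, so for a general shape with unequal speeds only the circular case remains. In \cite{peng} this motion is imposed by prescribing full relative poses. The present paper takes up the converse problem: if each vehicle merely holds its speed and a few distances, when is the group \emph{forced} into strict rigid-body motion?

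The closest earlier work concerns formation feasibility. Tabuada, Pappas and Lima \cite{tabuada} and Sun \emph{et al.} \cite{sunfeas} give differential-algebraic tests for the existence of motions under kinematic and distance constraints. The latter paper includes constant speeds and solves two-vehicle cases explicitly. These tests do not give graph conditions for uniqueness. Circular formations of constant-speed vehicles are stabilized by particular steering laws in \cite{justh,sepulchre,suncirc}. Motion is also known to compensate for missing measurements when odometry is available \cite{zhou} or bearings are persistently exciting \cite{tang}. Here, by contrast, all headings are unknown functions of time. Rigidity in velocity space is studied in \cite{he}, where the count $2n-3$ is retained.

The contributions are the following. They concern $n\ge4$ vehicles whose speeds and edge lengths come from a generic circular target.
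\begin{enumerate}
\item[1.] If the graph has at least $n+2$ edges, then the target is the only feasible motion, up to isometry and time reversal, if and only if the graph is 2-connected. This is a counterpart for constant-speed vehicles of the global rigidity theorem of \cite{hendrickson,connelly,jackson}.
\item[2.] The minimum number of edges for this property is $n+1$. Every 2-connected graph with $n+1$ edges and girth at most $(n+3)/2$ attains it. Those of larger girth are not decided here.
\item[3.] On all graphs with this property, convergence of the edge lengths under bounded turn rates implies convergence of the whole formation. This holds for every controller and every initial state.
\end{enumerate}

The difficulty is that these graphs can be very flexible. A ring with one chord has an $(n-4)$-dimensional space of shapes, and every trajectory in it other than the target must be excluded. We show that along such a trajectory all the edge lengths would be algebraically determined by the speeds and the data of one shortest cycle. A short cycle has too few parameters for this.

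Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:two} analyzes a single link, and Section~\ref{sec:multi} proves the main theorem. Section~\ref{sec:control} gives the consequence for formation control, and Section~\ref{sec:concl} concludes.

\section{Background and Problem Formulation}\label{sec:prob}

\subsection{Notations}

The plane is identified with $\C$, and $\ii$ is the imaginary unit. The graph $\G$ is simple and undirected, with $n$ vertices and $m$ edges. Its girth $g$ is the length of a shortest cycle. In a 2-connected graph any two edges lie on a common cycle, and so do any edge and any vertex.

A differential field is a field with a derivation $x\mapsto x'$, and its \emph{constants} are the elements with $x'=0$. All differential fields below have finite transcendence degree over $\Q$. We write $F^{\rm a}$ for the algebraic closure of $F$. A derivation extends uniquely to $F^{\rm a}$ and commutes with $\mathrm{Gal}(F^{\rm a}/F)$. An element algebraic over the constants is constant. If a constant is algebraic over a differential field, then its monic minimal polynomial has constant coefficients.

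Besides basic facts on algebraic curves, two known theorems are used.

\emph{Jouanolou--Hrushovski theorem} \cite[Corollary 1.2]{bmt}. Let $\mathcal A$ be a finitely generated domain over an algebraically closed field $\Bbbk$ of characteristic zero, with a $\Bbbk$-linear derivation. If infinitely many height-one primes of $\mathcal A$ are stable under the derivation, then the fraction field of $\mathcal A$ contains a constant outside $\Bbbk$.

\emph{Semistable reduction} \cite{dm,knudsen}. An algebraic one-parameter family of smooth projective curves with distinct marked points extends across a missing parameter value after a finite base change. The new fiber is a reduced nodal curve, the total space is normal, and the marked points remain distinct and avoid the nodes.

\subsection{Problem Description}

Vehicle $j\in\{1,\dots,n\}$ is a unicycle
\begin{equation}\label{model}
\dot p_j=v_je^{\ii\theta_j},\qquad \dot\theta_j=\omega_j,
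\end{equation}
with constant speed $v_j>0$ and free turn rate $\omega_j$. The target motion is $p_j(t)=e^{\ii\omega_*t}z_j$, where $z\in\C^n$ and $\omega_*>0$. It prescribes the speeds $v_j=\omega_*|z_j|$ and the lengths $\ell_e=|z_j-z_k|$ of the edges $e=jk$ of $\G$.

\begin{assumption}\label{generic}
The target is generic: the $2n$ real coordinates of $z$ are algebraically independent over $\Q$.
\end{assumption}

Almost every $z$ is generic.

\begin{definition}
A \emph{feasible motion} is a $C^1$ curve $p(t)\in\C^n$, defined on an interval of positive length, such that
\begin{equation}\label{constraints}
|\dot p_j|=v_j,\qquad |p_j-p_k|=\ell_e
\end{equation}
for all vertices $j$ and all edges $e=jk$.
\end{definition}

\begin{definition}
The formation is \emph{kinematically rigid} if every feasible motion has the form
\begin{equation}\label{rigid}
p_j(t)=p_c+e^{\pm\ii\omega_*t}Rz_j,\qquad j=1,\dots,n,
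\end{equation}
with a fixed center $p_c$, a fixed sign and a fixed $R\in O(2)$.
\end{definition}

This is a global notion, since a feasible motion may start in any shape with any headings. The motions \eqref{rigid} are strict rigid-body motions in the sense of \cite{peng}. The problem is to find the graphs for which the formation is kinematically rigid.

Rescaling time does not affect this property, so we take $\omega_*$ transcendental over the coordinates of $z$. With $u_j=z_j/|z_j|$, the $2n+1$ numbers $\omega_*,v_j,u_j$ are then algebraically independent. In particular, the speed ratios on two different edges are algebraically independent.

\section{Two-Vehicle Case: the Link Equation}\label{sec:two}

\subsection{An equation on an elliptic curve}

Consider an edge of length $\ell$, oriented from $j$ to $k$, and write $p_k-p_j=\ell e^{\ii\psi}$. The two velocities have the same component along the edge, so
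\[
\dot p_je^{-\ii\psi}=a+\ii b,\qquad \dot p_ke^{-\ii\psi}=a+\ii c .
\]
Put $\Omega=c-b$. Then $\dot\psi=\Omega/\ell$, and
\begin{subequations}\label{link}
\begin{align}
(a+\ii b)'&=\ii(\omega_j-\Omega/\ell)(a+\ii b),\label{linka}\\
(a+\ii c)'&=\ii(\omega_k-\Omega/\ell)(a+\ii c).\label{linkb}
\end{align}
\end{subequations}
The \emph{link state} $\sigma=(a,b,c)$ is an affine point of the curve $E\subset\PP^3$ given by
\begin{equation}\label{curve}
a^2+b^2=v_j^2,\qquad a^2+c^2=v_k^2 .
\end{equation}
Reversing the edge replaces $(a,b,c)$ by $(-a,-c,-b)$ and exchanges the two equations in \eqref{link}.

Throughout this section $v_j/v_k$ is transcendental over $\Q$. Define $e^{\ii\alpha}=(a+\ii b)/v_j$ and $\partial=\partial/\partial\alpha$, so that $\partial a=-b$, $\partial b=a$ and $\partial c=ab/c$. The following facts are read off from \eqref{curve}.

\begin{itemize}
\item $E$ is smooth of genus one, and $\dd\alpha/c$ is a holomorphic form. The function $\Omega$ has degree two and branch values $\pm v_j\pm v_k$. Hence the modular invariant of $E$ is a non-constant rational function of $v_j/v_k$.
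\item $E$ has four points at infinity, and $\partial$ has a simple zero at each. The function $\Omega=(v_k^2-v_j^2)/(b+c)$ has simple poles at two of them and simple zeros at the other two, $P_0$ and $P_\infty$. It does not vanish at any affine point. We label the zeros so that $e^{\ii\alpha}$ is a local parameter at $P_0$.
\item The poles of $\partial$ are simple and form the set $\B$ of the four points with $c=0$. At $\beta\in\B$ the function $\Omega-\Omega(\beta)$ is a local parameter, and $\Omega$ takes two different values on $\B$.
\end{itemize}

Let $F$ be an algebraically closed differential field containing the constants $v_j,v_k,\ell$ and an element $\omega$. A \emph{solution driven by $\omega$} is an affine point of $E$, over a differential extension of $F$, that satisfies \eqref{linka} with $\omega_j=\omega$. If a solution $\sigma$ is not defined over $F$, then $F(\sigma)$ is the function field $F(E)$ with the derivation
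\begin{equation}\label{D}
D=\partial_t+(\omega-\Omega/\ell)\,\partial .
\end{equation}
Here $\partial_t$ differentiates coefficients in $F$ and annihilates $a,b,c$.

\begin{rmk}
For equal speeds, $E$ splits into the components $c=b$ and $c=-b$. They describe parallel translation and the bicycle correspondence, which is an integrable system governed by a Riccati equation \cite{bor}. The next three propositions show that a generic speed ratio behaves very differently.
\end{rmk}

\subsection{Absence of first integrals}

\begin{proposition}\label{prop:integral}
For every $\omega\in F$, each $f\in F(E)$ with $Df=0$ belongs to $F$.
\end{proposition}

\begin{proof}
Suppose $f\notin F$, and let $\Bbbk$ be the field of constants of $F$. We first replace time by an algebraic curve, and then let the speed ratio tend to zero.

\emph{Step 1: reduction to a curve.} A $\Bbbk$-linear derivation $\delta$ of $F$ acts on $F(E)$ through the coefficients. Let $Y_\delta$ be the rational vector field on $E$ with $\delta f+Y_\delta f=0$. For $\delta=\partial_t$ it is $X=(\omega-\Omega/\ell)\partial$.

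Fix $x\in E(F)$ with local parameter $\zeta$. If $x$ is a pole of $f$, replace $f$ by $1/f$, which does not change $Y_\delta$. Let $\mu$ be the order of $f-f(x)$ at $x$. Then $\delta f=\delta(f(x))+O(\zeta^{\mu-1})$, and the error is $O(\zeta^\mu)$ when $x\in E(\Bbbk)$. Consequently:
\begin{itemize}
\item $Y_\delta$ has a pole at $x$ if and only if $\mu\ge2$ and $\delta(f(x))\ne0$, and its order is then $\mu-1$;
\item for $x\in E(\Bbbk)$, the field $Y_\delta$ vanishes at $x$ if and only if $\delta(f(x))=0$.
\end{itemize}
Now $f(x)'=0$ implies $\delta(f(x))=0$. Comparison with $X$ shows that $Y_\delta$ has at most simple poles, all in $\B$, and vanishes at $P_0$ and $P_\infty$. By Riemann--Roch such fields form a space of dimension two, so
\[
Y_\delta=(A-B\Omega)\partial,\qquad A,B\in F .
\]

Choose $\beta\in\B$ with $\Omega(\beta)\neq\ell\omega$. Then $X$ has a pole at $\beta$, so $h=f(\beta)$ is finite and not in $\Bbbk$. If $\delta h=0$, then $Y_\delta$ vanishes at $\beta$, so $A-B\Omega$ has a double zero there. This forces $A=B=0$ and $\delta f=0$. Thus the coefficients of $f$ are algebraic over $\Bbbk(h)$, and they lie in the function field of a smooth projective curve $T$ over $\Bbbk$.

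Take $\delta=\partial/\partial h$ on $\Bbbk(T)$. Then $X=h'Y_\delta$, so $B\neq0$. With the rational forms $\vartheta=A\,\dd h$ and $\tau=B\,\dd h\ne0$ on $T$, the function $f$ is a first integral on $T\times E$ of
\begin{equation}\label{pfaff}
\dd\alpha=\vartheta-\Omega\,\tau .
\end{equation}
At $P_0$, expand $f$ (or $1/f$) as $f(P_0)+f_\mu e^{\ii\mu\alpha}+\cdots$, where $f(P_0)\in\Bbbk$ and $f_\mu\ne0$. The leading term of $\delta f+Y_\delta f=0$ gives
\begin{equation}\label{dlog}
\vartheta=(\ii/\mu)\,\dd f_\mu/f_\mu .
\end{equation}
From now on $\mu$ denotes this integer. Rescaling $a,b,c$ and $\tau$, we may assume $v_k=1$ and $v_j=\varepsilon$. Then
\begin{equation}\label{Omega}
\Omega=\pm\sqrt{1-\varepsilon^2\cos^2\alpha}-\varepsilon\sin\alpha .
\end{equation}

\emph{Step 2: a degenerating family.} These data are defined over a finitely generated field, in which $\varepsilon$ is transcendental. They therefore spread out to a family over a complex variety on which $\varepsilon$ is not constant. Restrict the family to a general curve, and choose a zero of $\varepsilon$ on its smooth completion. This gives equations \eqref{pfaff} with first integrals on $T_\lambda\times E_\lambda$, for $\lambda$ in a punctured disc, with $\varepsilon\to0$ as $\lambda\to0$.

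Every local solution lies in a level curve of $f$. Hence there is an integer $N$, independent of $\lambda$, with the following property. Each solution is a branch of an irreducible algebraic curve on which both $e^{\ii\alpha}$ and the projection to $T_\lambda$ have degree at most $N$.

Mark the poles of $\tau$ and $\vartheta$, and extend $T_\lambda$ across $\lambda=0$ by semistable reduction. By \eqref{dlog}, on each component of the special fiber $\vartheta$ has a limit $\vartheta_0$ with at most simple poles.

\emph{Step 3: the limit of $\tau$.} Suppose that $\tau$ has a multiple pole on the general fiber, or a pole along a component of the special fiber. Then, as $\lambda\to0$, there are embedded discs in $T_\lambda$ with a coordinate $t$ such that $\tau=\dd t$, the radius tends to infinity, and $\vartheta/\dd t\to0$ uniformly. In the first case take the discs close to the multiple pole. In the second take them near a general point of the component.

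On these discs, the solution with $\alpha(0)=0$ and the upper sign in \eqref{Omega} converges locally uniformly to $\alpha=-t$. By Hurwitz's theorem, $e^{\ii\alpha}$ eventually takes the value $1$ more than $N$ times, which is impossible.

Hence $\tau=\lambda^r\tilde\tau$ with $r\ge0$, where $\tilde\tau$ has no pole along the special fiber and is non-zero on some component. By normality, $\tilde\tau$ is a regular section of the relative dualizing sheaf twisted by the marked points. On the normalization $T_0$ of that component it therefore restricts to a form $\tau_0\ne0$ with at most simple poles. Such a form is not exact.

\emph{Step 4: periods.} Take a loop in $T_0$ avoiding the nodes and marked points. Move it to $T_\lambda$, and let $\Gamma$ be this loop traversed $\mu N!$ times. Let $t$ and $\theta$ be the primitives of $\tau$ and $\vartheta$ along $\Gamma$, starting from zero. They converge uniformly as $\lambda\to0$. Put $\Lambda=\oint_\Gamma\tau$ and $\psi=\theta-\alpha$, so that $\dd\psi=\Omega\,\dd t$.

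By \eqref{dlog}, $\oint_\Gamma\vartheta\in2\pi\Z$. A solution has at most $N$ branches, so it returns to its initial point whenever it can be continued along $\Gamma$. Therefore
\begin{equation}\label{return}
\text{the increment of $\psi$ along $\Gamma$ lies in }2\pi\Z .
\end{equation}

First apply this near $P_0$, with $\lambda$ fixed. There $\Omega=qe^{\ii\alpha}+O(e^{2\ii\alpha})$ with $q\ne0$, so $\xi=e^{\ii\psi}$ satisfies $\dd\xi=(\ii qe^{\ii\theta}+O(1/\xi))\dd t$. Letting the initial value of $\xi$ tend to infinity gives
\begin{equation}\label{per1}
\int_\Gamma e^{\ii\theta}\,\dd t=0 .
\end{equation}

Next take a real initial value $\psi_0\in[0,2\pi]$ and either sign in \eqref{Omega}. For small $\lambda$ the solution exists along $\Gamma$, and
\[
\dd\psi=\Big(\pm1-\varepsilon\sin\alpha\mp\frac{\varepsilon^2}{2}\cos^2\alpha+O(\varepsilon^4)\Big)\dd t .
\]
With $\varphi_\pm=\theta\mp t$, its increment is
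\[
I_\pm=\pm\Lambda-\varepsilon\int_\Gamma\sin(\varphi_\pm-\psi_0)\,\dd t+O(\varepsilon^2).
\]
By \eqref{return} and continuity, $I_\pm$ does not depend on $\psi_0$. Hence
\begin{equation}\label{per2}
\int_\Gamma e^{\ii\varphi_\pm}\,\dd t=O(\varepsilon).
\end{equation}
Expanding one order further and averaging over $\psi_0$ yields
\[
I_\pm=\pm\Lambda\Big(1-\frac{\varepsilon^2}{4}\Big)+\frac{\varepsilon^2}{2}J_\pm+O(\varepsilon^3),
\]
where $J_\pm$ is the following iterated integral along $\Gamma$:
\[
J_\pm=\int_0^\Lambda\!\!\int_0^t\sin\big(\varphi_\pm(t)-\varphi_\pm(t_1)\big)\,\dd t_1\,\dd t .
\]
The sum $I_++I_-$ lies in $2\pi\Z$ and tends to zero, so it vanishes for small $\lambda$. Thus
\begin{equation}\label{per3}
J_++J_-=O(\varepsilon).
\end{equation}

\emph{Step 5: contradiction.} We have $I_+=\lambda^r(\oint_\Gamma\tau_0+o(1))$. Taking a loop with non-zero period in \eqref{return} shows that $r=0$. It follows that $\oint_\Gamma\tau_0\in2\pi\Z$ for every loop, so all periods of $\tau_0$ are real. A non-zero holomorphic form on a compact curve cannot have only real periods, so $\tau_0$ has a simple pole.

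Choose a coordinate $x$ at that pole in which $\tau_0$ is a constant multiple of $\dd x/x$, and use a circle $|x|=\rho$ as the loop. Let $\lambda\to0$ and then $\rho\to0$. In the limit $t$ runs over a real segment from $0$ to $\Lambda\in2\pi\Z\setminus\{0\}$, and $\theta=\nu t$ with $\nu\Lambda\in2\pi\Z$. By \eqref{per1} and \eqref{per2}, $\nu\notin\{0,1,-1\}$. Direct integration gives $J_\pm=\Lambda/(\nu\mp1)$, whence
\[
J_++J_-=\frac{2\nu\Lambda}{\nu^2-1}\ne0 .
\]
This contradicts \eqref{per3}.
\end{proof}

\subsection{Dependence on the link length}

A vehicle on a circle can be accompanied, at a given speed, at a continuum of distances. The next result says that constant turn rate is the only case in which such a family is algebraic.

\begin{proposition}\label{prop:length}
Let $F$ be an algebraically closed differential field containing $\omega$ and the constants $v_j,v_k$. Let $\ell$ be a constant that is transcendental over $F$. If a solution driven by $\omega$ is defined over $F(\ell)^{\rm a}$, then $\omega'=0$.
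\end{proposition}

\begin{proof}
Put $s=1/\Omega$. We first show that
\begin{equation}\label{indep}
\begin{gathered}
s\,\dd\alpha,\ s^2\dd\alpha,\ s^3\dd\alpha\text{ are linearly independent}\\
\text{over $F$ modulo exact forms on $E$.}
\end{gathered}
\end{equation}
Let $\Delta=v_k^2-v_j^2$, $\Sigma=v_k^2+v_j^2$, $S=b+c=\Delta s$ and $y=2aS$. Then $E\setminus\{P_0,P_\infty\}$ is the affine curve $y^2=-S^4+2\Sigma S^2-\Delta^2$, and $S\,\dd\alpha=(S^2+\Delta)\dd S/y$. A combination of the three forms is thus $(S^2+\Delta)q(S)\,\dd S/y$ with $\deg q\le2$.

If this form is exact, then it equals $\dd(yw(S))$ for a polynomial $w$. This means
\[
(S^2+\Delta)q=y^2\frac{\dd w}{\dd S}+(2\Sigma S-2S^3)w .
\]
Comparing degrees gives $w=w_0+w_1S$. At the two roots of $S^2+\Delta$, the right side equals $4v_k^2(w_0S-2w_1\Delta)$. Hence $w=0$, and \eqref{indep} follows.

Let $\sigma$ be the solution, and let $Y\subset E\times\PP^1$ be the irreducible curve over $F$ with generic point $(\sigma,\ell)$. If $\sigma$ were defined over $F$, then \eqref{linka} and $\Omega(\sigma)\ne0$ would give $\ell\in F$. So $Y$ dominates both factors. It is invariant under \eqref{D}, extended by $D\ell=0$.

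On a branch of $Y$ over $\ell=0$, the function $a+\ii b$ is a Puiseux series in $\ell$, and the derivation acts on its coefficients. Its logarithmic derivative therefore has no pole. By \eqref{linka}, $\Omega$ vanishes at the center of the branch. Thus the fiber $Y_0$ of $Y$ over $\ell=0$ is supported on $\{P_0,P_\infty\}$.

Since $\mathrm{Pic}(E\times\PP^1)=\mathrm{Pic}(E)\times\Z$, there is a polynomial
\[
\Phi=1+\Phi_1\ell+\dots+\Phi_M\ell^M
\]
with divisor $Y-Y_0\times\PP^1-M(E\times\{\infty\})$. Its coefficients are functions on $E$ with poles only at $P_0$ and $P_\infty$.

Along each component of this divisor, $D$ is regular and tangent, so $D\Phi/\Phi$ has no pole there. It has none along $\ell=0$ either, because $\partial\Phi=O(\ell)$. Its poles therefore lie in $\B\times\PP^1$. In particular, $D\Phi/\Phi$ is independent of $\ell$.

Write $\log\Phi=\sum_{r\ge1}L_r\ell^r$ as a formal series. Each $L_r$ has poles only at $P_0$ and $P_\infty$. The constant term of $D\log\Phi$ is $-\Omega\,\partial L_1$, and it is regular at these points. The field $\Omega\partial$ has double zeros there, so $L_1$ has at most simple poles. Hence $L_1=As+B_1$ with $A,B_1\in F$. The vanishing of the other terms gives, as forms on $E$,
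\begin{equation}\label{rec}
\dd L_{r+1}=s\,(\partial_tL_r)\,\dd\alpha+\omega s\,\dd L_r,\qquad r\ge1 .
\end{equation}
For $r=1$, the form $(A's^2+B_1's)\dd\alpha$ is exact. By \eqref{indep}, $A'=B_1'=0$, and so $L_2=\omega As^2/2+B_2$ with $B_2\in F$. For $r=2$, the form $(\omega'As^3/2+B_2's)\dd\alpha$ is exact, so $\omega'A=0$.

If $A=0$, then \eqref{indep} and \eqref{rec} give $L_r\in F$ for all $r$ by induction. Then $\Phi\in F[\ell]$ cannot vanish on $Y$. Hence $A\ne0$ and $\omega'=0$.
\end{proof}

\subsection{Independence of two links}

The passage from finitely many solutions to a common quotient in the next proof follows an idea from the model theory of first-order differential equations \cite{hi,fm}.

\begin{proposition}\label{prop:two}
Consider two links whose speed ratios are algebraically independent over $\Q$. Let $F$ be an algebraically closed differential field containing their speeds and lengths as constants. Let $\sigma$ and $\tilde\sigma$ be solutions for the two links in a common extension, driven by $\omega,\tilde\omega\in F$. If neither is defined over $F$, then $F(\sigma,\tilde\sigma)$ has transcendence degree two over $F$.
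\end{proposition}

\begin{proof}
Otherwise $F(\sigma)$ and $F(\tilde\sigma)$ have a common algebraic closure $M$. Let $\Bbbk$ be its field of constants.

We claim that $E(M)$ contains only finitely many solutions driven by $\omega$. Choose a finitely generated differential $\Bbbk$-algebra $\mathcal A_0\subset M$ that contains $\omega$ and over whose fraction field $M$ is algebraic. The ring $\mathcal A=\mathcal A_0[a,b,c,1/c]\subset M(E)$ is stable under $D$. Evaluation at a solution with $c\ne0$ is a differential homomorphism $\mathcal A\to M$. Its kernel is a stable prime of height one, and each prime arises from finitely many points. Infinitely many solutions would give, by the Jouanolou--Hrushovski theorem, a constant of $M(E)$ outside $\Bbbk$. Proposition~\ref{prop:integral} excludes this.

Form the monic polynomial whose roots are the $a$-coordinates of these solutions. It is fixed by $\mathrm{Gal}(M/F(\sigma))$ and by $\mathrm{Gal}(M/F(\tilde\sigma))$. Its coefficients are not all in $F$, since $a(\sigma)\notin F$. So the differential field $Z=F(\sigma)\cap F(\tilde\sigma)$ is the function field of a curve covered by both elliptic curves. These are not isogenous, because their modular invariants are algebraically independent. Hence $Z=F(f)$, and $Df=H(f)$ for a rational function $H$ over $F$.

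Suppose $H$ is a polynomial of degree at most two. Adjoin to $F$ three new indeterminates solving this Riccati equation. Their cross-ratio with $f$ is annihilated by $D$, contrary to Proposition~\ref{prop:integral}.

In the remaining case we may assume that $H$ has a pole of order at least three at infinity. Indeed, if $H$ has a finite pole $f_0$, replace $f$ by $1/(f-f_0)$. At a pole of $f$ on $E$ of order $r$, the function $Df$ then has a pole of order at least $3r$. But $D$ raises pole orders by at most two on $\B$ and by at most one elsewhere. So $f$ has only simple poles, all in $\B$, and
\[
f\in\mathrm{span}_F\{1,\ 1/c,\ a/c,\ b/c\}.
\]
After subtracting an element of $F$, we may assume that $f$ is odd under $c\mapsto-c$. In the decomposition
\[
D=\big(\partial_t+(\omega+b/\ell)\partial\big)-(c/\ell)\partial ,
\]
the first term preserves parity and the second reverses it. The even part of $Df=H(f)$ is therefore
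\[
-(c/\ell)\,\partial f=\tfrac12\big(H(f)+H(-f)\big).
\]
Thus the holomorphic form $\dd\alpha/c=\dd f/(c\,\partial f)$ is the pullback under $f$ of a non-zero rational form on $\PP^1$. Such a pullback has a pole, which is a contradiction.
\end{proof}

\section{Rigidity of Mobile Formations of Multiple Vehicles}\label{sec:multi}

Assumption~\ref{generic} is in force throughout this section.

\subsection{Uniqueness among circular motions}

\begin{lemma}\label{lem:circle}
Let $\G$ be 2-connected and not a cycle. Suppose $w\in\C^n$ and $\kappa\in\mathbb R$ satisfy $|w_j|=v_j$ for all $j$ and $|w_j-w_k|=|\kappa|\ell_e$ for all edges $e=jk$. Then $|\kappa|=\omega_*$, and $w_j=\omega_*Rz_j$ for some $R\in O(2)$. Moreover, $\Q(v,\ell)$ has transcendence degree $n$ over $\Q(v)$.
\end{lemma}

\begin{proof}
Let $\phi_e=\arg(w_k/w_j)$ and $\phi_e^*=\arg(z_k/z_j)$. Then
\[
x_e:=\cos\phi_e=\frac{v_j^2+v_k^2-\kappa^2\ell_e^2}{2v_jv_k},
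\]
and $\prod e^{\ii\phi_e}=1$ around every oriented cycle.

We claim that $\kappa$ is algebraic over the speeds and lengths of any one cycle. Otherwise regard $\kappa^2$ as a variable. The polynomials $x_e^2-1$ have the roots $(v_j\pm v_k)^2/\ell_e^2$, which are all distinct by genericity. So some field automorphism inverts one $e^{\ii\phi_e}$ and fixes the others on the cycle. This gives $e^{2\ii\phi_e}=1$, which is impossible because $x_e$ is transcendental over the cycle data.

Applied to $w=\omega_*z$, the claim shows that $\omega_*$ is algebraic over $\Q(v,\ell)$. Hence $\Q(v,\ell)$ has the same algebraic closure as $\Q(v,\omega_*,u_2/u_1,\dots,u_n/u_1)$. This proves the last assertion.

A shortest cycle has no chord, so it misses some vertex $j$. Let $\Bbbk$ be the algebraic closure of the field generated by $\omega_*$, all speeds and all $u_k$ with $k\ne j$. By the claim $\kappa\in\Bbbk$, so $e^{\ii\phi_e}\in\Bbbk$ for every edge not incident to $j$. Take a cycle through $j$, and label its two edges at $j$ by $1$ and $2$. With $\gamma=\phi_1+\phi_2$ we get $e^{\ii\gamma}\in\Bbbk$ and
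\begin{equation}\label{conic}
x_1^2-2x_1x_2\cos\gamma+x_2^2=\sin^2\gamma .
\end{equation}
Put $\rho=\kappa^2/\omega_*^2$, which is non-zero because the speeds are distinct. Then
\[
x_e=\rho\cos\phi_e^*+(1-\rho)\frac{v_j^2+v_k^2}{2v_jv_k}.
\]
Since $u_j$ is transcendental over $\Bbbk$, equation \eqref{conic} is an identity in $u_j$. As $u_j$ runs over the unit circle, $(x_1,x_2)$ traces a non-degenerate ellipse. This ellipse must be the conic \eqref{conic}, which is symmetric about the origin. Hence $\rho=1$.

It follows that $\phi_e=\pm\phi_e^*$ on every edge. On any cycle, the product of $e^{2\ii\phi_e^*}$ over the edges with the minus sign equals one. By independence of the $u_k$, these are either all or none of the edges of the cycle. By 2-connectivity the sign is the same on all of $\G$.
\end{proof}

\subsection{Exclusion of non-circular motions}

\begin{definition}
A \emph{link system} on a subgraph of $\G$ consists of an algebraically closed differential field $K$ containing its speeds and lengths as constants, elements $\omega_j\in K$, and affine points $\sigma_e\in E_e(K)$ satisfying \eqref{link} on every edge.
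\end{definition}

If $\sigma_e$ is defined over a differential subfield containing $\ii$ and $\ell_e$, then \eqref{link} shows that both turn rates on $e$ lie in that subfield.

\begin{lemma}\label{lem:chain}
In a link system, let $j_0,\dots,j_r$ be a path, or a cycle with $j_r=j_0$. Let $F\subset K$ be an algebraically closed differential subfield containing its speeds and lengths, $\omega_{j_0}$ and $\omega_{j_r}$. Then its link states $\sigma_1,\dots,\sigma_r$ are defined over $F$.
\end{lemma}

\begin{proof}
If $\sigma_r$ is defined over $F$, then $\omega_{j_{r-1}}\in F$, and induction on $r$ applies. Suppose it is not. Put $F_0=F$ and $F_q=F(\sigma_1,\dots,\sigma_q)^{\rm a}$. By \eqref{link} and induction, $F_q$ is a differential field containing $\omega_{j_q}$. Let $q\ge1$ be minimal such that $\sigma_r$ is defined over $F_q$.

If $q<r$, then neither $\sigma_q$ nor $\sigma_r$ is defined over $F_{q-1}$, and together they have transcendence degree one over it. After reversing the last edge, they are driven by $\omega_{j_{q-1}}$ and $\omega_{j_r}$, which lie in $F_{q-1}$. This contradicts Proposition~\ref{prop:two}.

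If $q=r$, then $\sigma_r$ is a generic point of its curve over $F_{r-1}$, and this field contains both turn rates on the last edge. Computing $a'$ from each equation in \eqref{link} gives
\[
\Omega^2/\ell=c\,\omega_{j_r}-b\,\omega_{j_{r-1}} .
\]
This must hold identically on the curve. However, the left side has double poles, and the right side has at most simple poles.
\end{proof}

\begin{lemma}\label{lem:const}
If one turn rate of a link system on a 2-connected graph is constant, then all $\omega_j$ and all $\Omega_e/\ell_e$ equal the same non-zero constant.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:chain} to the cycles through that vertex, with $F$ the field of constants. Every $\sigma_e$ is then constant, so \eqref{link} gives $\omega_j=\Omega_e/\ell_e=\omega_k$ on each edge. Finally, $\Omega_e\neq0$ at affine points.
\end{proof}

Now let $K$ be an algebraically closed differential field containing all speeds and lengths as constants. Suppose it has elements $p_j,\bar p_j$ satisfying the algebraic form of \eqref{constraints}:
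\begin{equation}\label{alg}
p_j'\,\bar p_j'=v_j^2,\qquad (p_k-p_j)(\bar p_k-\bar p_j)=\ell_e^2 .
\end{equation}
Put $\xi_e=(p_k-p_j)/\ell_e$ and $\omega_j=p_j''/(\ii p_j')$. Define $a+\ii b=p_j'/\xi_e$ and $a-\ii b=\bar p_j'\xi_e$, and define $a\pm\ii c$ likewise from vehicle $k$. Differentiating the distance constraint shows that the two values of $a$ agree. As in Section~\ref{sec:two}, these data form a link system on $\G$.

\begin{proposition}\label{prop:count}
Let $n\ge4$, and let $\G$ be 2-connected with $2g\le n+3$. For every solution of \eqref{alg} there is a constant $\kappa$ such that
\begin{equation}\label{twist}
p_k'-p_j'=\ii\kappa(p_k-p_j)\quad\text{on every edge }jk .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:const}, it suffices to show that some $\omega_j$ is constant. Suppose none is. Let $C$ be a shortest cycle, oriented cyclically, and put
\[
F=\Q\big(v_1,\dots,v_n,\ (\ell_e,\sigma_e)_{e\in C}\big)^{\rm a}\subset K .
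\]

\emph{Step 1: $F$ has transcendence degree at most $2g-3$ over $\Q(v)$.} The $g$ link states on $C$ satisfy
\[
\prod_{e\in C}\frac{a_e+\ii c_e}{a_e+\ii b_e}=1 ,
\]
because the factor for $e=jk$ equals $p_k'/p_j'$. Each factor is a non-constant function on its curve, so the states contribute at most $g-1$.

Fix $e_0\in C$. The ratios $\xi_e/\xi_{e_0}$ on $C$ are rational functions of these states. Closure of the polygon gives
\[
\sum_{e\in C}\ell_e\,\xi_e/\xi_{e_0}=0,\qquad \sum_{e\in C}\ell_e\,\xi_{e_0}/\xi_e=0 .
\]
These two linear equations for the lengths are independent. Otherwise every ratio would be $\pm1$, so that $\sum\pm\ell_e=0$, contrary to genericity. The lengths therefore contribute at most $g-2$ more.

\emph{Step 2: $F$ is a differential field.} Suppose $\omega_j\notin F$ for a vertex $j$ of $C$. Choose an $F$-linear map $\pi:K\to F$ with $\pi(1)=1$ and $\pi(\omega_j)=0$. Then $x\mapsto\pi(x')$ is a derivation of $F$. With this derivation, the states $\sigma_e$ and the turn rates $\pi(\omega_k)$ form a link system on $C$. One of its turn rates is zero, contrary to Lemma~\ref{lem:const}. So all turn rates on $C$ lie in $F$, and by \eqref{link} the field $F$ is closed under the original derivation.

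\emph{Step 3: $F$ contains every edge length of $\G$.} Apply Lemma~\ref{lem:chain} to the cycles through a fixed vertex of $C$. It shows that every link state is defined over $F_*=F(\ell_e:e\in\G)^{\rm a}$.

Let $e=jk$ be an edge with $\omega_j\in F$. Adjoin the lengths to $F$ one at a time, beginning with $\ell_e$, and take algebraic closures. This gives differential fields $F\subset F_1\subset F_2\subset\dots\subset F_*$.

Suppose $\sigma_e$ is defined over $F_{q+1}$ but not over $F_q$, for some $q\ge1$. The length adjoined at that stage is a constant that is algebraic over $F_q(\sigma_e)$ but does not lie in $F_q$. Some coefficient of its minimal polynomial is then a constant of $F_q(\sigma_e)$ outside $F_q$. This contradicts Proposition~\ref{prop:integral}.

Hence $\sigma_e$ is defined over $F_1=F(\ell_e)^{\rm a}$. Since $\omega_j'\ne0$, Proposition~\ref{prop:length} gives $\ell_e\in F$. Thus $\sigma_e$ is defined over $F$, and $\omega_k\in F$. By connectivity this argument reaches every edge.

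\emph{Step 4: counting.} The hypotheses imply $g<n$, so $\G$ is not a cycle. By Lemma~\ref{lem:circle}, the lengths have transcendence degree $n$ over $\Q(v)$. The field $F$ also contains a non-constant turn rate, which is transcendental over $\Q(v,\ell)$. Step 1 now gives $n+1\le2g-3$, contrary to $2g\le n+3$.
\end{proof}

\subsection{Main result}

\begin{thm}\label{thm:main}
Consider $n\ge4$ vehicles whose speeds and edge lengths are prescribed by a circular target satisfying Assumption~\ref{generic}.

(i) If $\G$ is 2-connected and $2g\le n+3$, then the formation is kinematically rigid.

(ii) If $\G$ is not 2-connected, or is a cycle, then some feasible motion has a shape not congruent to $z$.

(iii) If $m\ge n+2$, then the formation is kinematically rigid if and only if $\G$ is 2-connected.

(iv) The minimum number of edges of a kinematically rigid formation is $n+1$. Every $n$-cycle with one chord attains it.
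\end{thm}

\begin{proof}
(i) Let $p(t)$ be a feasible motion, and put $\Bbbk=\Q(v,\ell)^{\rm a}\subset\C$. For a time interval $J$, let $W_J\subset\C^{4n}$ be the Zariski closure over $\Bbbk$ of
\[
\{(p,\bar p,\dot p,\dot{\bar p})(t):t\in J\}.
\]
By Noetherianity, every interval contains a subinterval $J$ for which $W_J$ is minimal. This $W_J$ is irreducible, since one of any two closed sets covering $J$ contains an interval.

If a polynomial in the positions vanishes on $W_J$, then its time derivative vanishes on $J$, and hence on $W_J$. Sending each position coordinate to the corresponding velocity coordinate therefore defines a $\Bbbk$-linear derivation, with values in $\Bbbk(W_J)$, on the subfield generated by the positions. Extend it in any way to a derivation of $K=\Bbbk(W_J)^{\rm a}$. This gives a solution of \eqref{alg}. No differentiability of the headings has been used.

By Proposition~\ref{prop:count}, the quotient $(\dot p_k-\dot p_j)/(p_k-p_j)$ is the same function on $W_J$ for all edges. So \eqref{twist} holds along the actual motion on $J$, with a real factor $\kappa(t)$. The intervals $J$ have dense union, so by continuity it holds at all times.

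Apply Lemma~\ref{lem:circle} to $w_j=\dot p_j/\ii$. It gives $|\kappa(t)|=\omega_*$, so $\kappa$ is constant. By \eqref{twist} and connectivity, $p_c=p_j-\dot p_j/(\ii\kappa)$ does not depend on $j$. The lemma also gives $p_j-p_c=R(t)z_j$ with $R(t)\in O(2)$. Choose real $\eta_j$ with $\sum\eta_j=1$ and $\sum\eta_jz_j=0$. Then $p_c=\sum\eta_jp_j$, and
\[
\dot p_c=\ii\kappa\sum_j\eta_j(p_j-p_c)=0 .
\]
Integrating $\dot p_j=\ii\kappa(p_j-p_c)$ gives \eqref{rigid}.

(ii) If $\G$ is disconnected, rotate one component of $z$ about the origin by a small angle. If $j$ is a cut vertex, reflect one component of $\G-j$ in the line through $0$ and $z_j$. In both cases the new configuration has the same radii and edge lengths as $z$ but is not congruent to it. Its uniform rotation is feasible.

If $\G$ is a cycle, the differentiated distance constraints are $n$ equations for the $n$ headings. Up to sign and positive factors, their Jacobian determinant at the target is
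\[
\prod_j\langle z_{j+1},z_{j+1}-z_j\rangle-\prod_j\langle z_j,z_{j+1}-z_j\rangle .
\]
The two products have different irreducible factors, so this is non-zero at generic $z$. The implicit function theorem gives a smooth velocity field near $z$ that has the prescribed speeds and preserves the edge lengths. Since $n\ge4$, there are nearby polygons with the same edge lengths that are not congruent to $z$. The motion starting from one of them is feasible.

(iii) Necessity follows from (ii). If $\G$ is 2-connected and $m\ge n+2$, an ear decomposition gives a 2-connected subgraph with $n_1\le n$ vertices and $n_1+2$ edges. Its cycle space has dimension three, so it is planar by Kuratowski's theorem. It has four faces, each bounded by a cycle. Hence $4g\le2(n_1+2)$, and (i) applies.

(iv) By (ii), at least $n+1$ edges are needed. A cycle with one chord is 2-connected and has $2g\le n+2$, so (i) applies.
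\end{proof}

\begin{rmk}
Every generically rigid graph with $n\ge4$ satisfies the hypothesis of (i). Thus the flip and flex ambiguities of minimally rigid formations \cite{anderson} cannot be sustained at the target speeds. The theorem also applies, after a change of time, when all speeds are multiplied by a common positive continuous function.
\end{rmk}

\begin{rmk}
Genericity cannot simply be dropped. If all $|z_j|$ are equal, then any configuration with the prescribed edge lengths can translate along an arbitrary path at the common speed.
\end{rmk}

\begin{rmk}\label{rmk:open}
A 2-connected graph with $n+1$ edges consists of three paths, of lengths $k_1\le k_2\le k_3$, between two vertices. Part (i) covers it when $k_3\ge k_1+k_2-2$. The other graphs of this form are the only ones that Theorem~\ref{thm:main} does not decide. The smallest has eight vertices and $k_1=k_2=k_3=3$.
\end{rmk}

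\section{Application to Mobile Formation Control}\label{sec:control}

Since kinematic rigidity is global and does not refer to a steering law, it yields a convergence guarantee for arbitrary controllers.

\begin{thm}\label{thm:control}
Let the formation be kinematically rigid, as in Theorem~\ref{thm:main}. Consider a trajectory of \eqref{model} on $[0,\infty)$ with bounded turn rates, such that $|p_j-p_k|\to\ell_e$ on every edge. Then
\[
|p_j(t)-p_k(t)|\to|z_j-z_k|
\]
for all pairs $j,k$. Moreover, the body-frame relative positions $e^{-\ii\theta_j}(p_k-p_j)$ converge to those of one of the strict rigid-body motions \eqref{rigid}.
\end{thm}

\begin{proof}
Take any times $t_q\to\infty$, and consider the curves $p_j(t_q+t)-p_1(t_q)$ for $t\in[0,1]$. They are uniformly bounded because $\G$ is connected. Their velocities are uniformly Lipschitz because the turn rates are bounded. By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1$ to a feasible motion, which has the form \eqref{rigid}.

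On the motions \eqref{rigid}, the vector of all body-frame relative positions takes at most four values, determined by the sign and by $\det R$. Along the given trajectory this vector approaches that finite set. By continuity it converges to one of its points, and taking moduli gives the distances.
\end{proof}

For example, let $100$ aircraft fly at the speeds of a generic circular target, linked in a ring with one chord. As a bar framework this formation has $96$ internal degrees of freedom. Nevertheless, regulating its $101$ link lengths with bounded turn rates regulates all $4950$ distances. Static global rigidity would require at least $198$ links. Theorem~\ref{thm:control} does not construct a controller. It reduces the formation task to regulation of the edge lengths.

\section{Conclusion}\label{sec:concl}

For generic circular formations in the plane, prescribed speeds can replace about half of the distance constraints required by classical rigidity theory. Among graphs with at least $n+2$ edges, 2-connectivity is necessary and sufficient for the distances and speeds to force the target shape and its strict rigid-body motion. The minimum number of edges is $n+1$. The graphs of Remark~\ref{rmk:open} remain open. The proof does not give a quantitative bound on the shape error in terms of the edge errors, and finding one would be useful for controller design.

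\begin{thebibliography}{99}

\bibitem{anderson} B.~D.~O. Anderson, C.~Yu, B.~Fidan, and J.~M. Hendrickx, ``Rigid graph control architectures for autonomous formations,'' \emph{IEEE Control Syst. Mag.}, vol.~28, no.~6, pp.~48--63, 2008.

\bibitem{laman} G.~Laman, ``On graphs and rigidity of plane skeletal structures,'' \emph{J. Eng. Math.}, vol.~4, pp.~331--340, 1970.

\bibitem{hendrickson} B.~Hendrickson, ``Conditions for unique graph realizations,'' \emph{SIAM J. Comput.}, vol.~21, pp.~65--84, 1992.

\bibitem{connelly} R.~Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol.~33, pp.~549--563, 2005.

\bibitem{jackson} B.~Jackson and T.~Jord\'an, ``Connected rigidity matroids and unique realizations of graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~94, pp.~1--29, 2005.

\bibitem{peng} X.~Peng, Z.~Sun, K.~Guo, and Z.~Geng, ``Mobile formation coordination and tracking control for multiple non-holonomic vehicles,'' arXiv:1902.11015, 2019.

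\bibitem{tabuada} P.~Tabuada, G.~J. Pappas, and P.~Lima, ``Motion feasibility of multi-agent formations,'' \emph{IEEE Trans. Robot.}, vol.~21, pp.~387--392, 2005.

\bibitem{sunfeas} Z.~Sun, M.~Greiff, A.~Robertsson, R.~Johansson, and B.~D.~O. Anderson, ``Cooperative constrained motion coordination of networked heterogeneous vehicles,'' arXiv:2201.06399, 2022.

\bibitem{justh} E.~W. Justh and P.~S. Krishnaprasad, ``Equilibria and steering laws for planar formations,'' \emph{Syst. Control Lett.}, vol.~52, pp.~25--38, 2004.

\bibitem{sepulchre} R.~Sepulchre, D.~A. Paley, and N.~E. Leonard, ``Stabilization of planar collective motion: All-to-all communication,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~811--824, 2007.

\bibitem{suncirc} Z.~Sun, H.~Garcia de Marina, G.~S. Seyboth, B.~D.~O. Anderson, and C.~Yu, ``Circular formation control of multiple unicycle-type agents with nonidentical constant speeds,'' \emph{IEEE Trans. Control Syst. Technol.}, vol.~27, pp.~192--205, 2019.

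\bibitem{zhou} X.~S. Zhou and S.~I. Roumeliotis, ``Robot-to-robot relative pose estimation from range measurements,'' \emph{IEEE Trans. Robot.}, vol.~24, pp.~1379--1393, 2008.

\bibitem{tang} Z.~Tang, R.~Cunha, T.~Hamel, and C.~Silvestre, ``Relaxed bearing rigidity and bearing formation control under persistence of excitation,'' \emph{Automatica}, vol.~141, 2022.

\bibitem{he} R.~He and C.~Wan, ``Macroscopic motion patterns from generalized velocity rigidity in multi-agent networks,'' arXiv:2609.18276, 2026.

\bibitem{bmt} J.~Bell, R.~Moosa, and A.~Topaz, ``Invariant hypersurfaces,'' \emph{J. Inst. Math. Jussieu}, vol.~21, 2022; arXiv:1812.08346.

\bibitem{dm} P.~Deligne and D.~Mumford, ``The irreducibility of the space of curves of given genus,'' \emph{Publ. Math. IH\'ES}, vol.~36, pp.~75--109, 1969.

\bibitem{knudsen} F.~F. Knudsen, ``The projectivity of the moduli space of stable curves, II: The stacks $M_{g,n}$,'' \emph{Math. Scand.}, vol.~52, pp.~161--199, 1983.

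\bibitem{bor} G.~Bor, M.~Levi, R.~Perline, and S.~Tabachnikov, ``Tire tracks and integrable curve evolution,'' arXiv:1705.06314, 2017.

\bibitem{hi} E.~Hrushovski and M.~Itai, ``On model complete differential fields,'' \emph{Trans. Amer. Math. Soc.}, vol.~355, pp.~4267--4296, 2003.

\bibitem{fm} J.~Freitag and R.~Moosa, ``Finiteness theorems on hypersurfaces in partial differential-algebraic geometry,'' \emph{Adv. Math.}, vol.~314, pp.~726--755, 2017.

\end{thebibliography}

\end{document}
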